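# A Short Proof of the Meng–Yang Theorem on Interactive Encoding and Decoding with LDPC Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the main theorem of Meng and Yang on interactive encoding and decoding based on binary low-density parity-check (LDPC) codes with syndrome accumulation. The theorem concerns a binary source, a fixed check-concentrated ensemble with variable degrees at least two, and minimum code length decoding. For every pair of source and side information sequences, it bounds the forward and backward rates and the word error probability averaged over the ensemble. We prove it with the original ensemble, thresholds and rate function. One comparison with independent bits controls all relevant codeword weights at once, and one elementary inequality controls the dependence on the rate. No asymptotic enumeration of matrices is needed. The argument also sharpens the redundancy bound, and recovers optimality for stationary, ergodic finite-alphabet pairs as first the block length and then the degrees grow.

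## Index Terms

Change of measure, distributed source coding, interactive encoding and decoding, low-density parity-check code, syndrome accumulation, universal coding.

# I. Introduction

In interactive encoding and decoding (IED), introduced by Yang and He [2], a decoder holding side information learns a source sequence through a two-way exchange with the encoder. Feedback lets the rate adapt to the sequences at hand. An IED scheme can therefore match a classical universal code whose encoder sees the side information. Linear schemes with this property were constructed in [3].

Meng and Yang [1] built such a scheme, called SA-LDPC-IED, from an LDPC code. Its rate is varied by syndrome accumulation, a technique also used in the rate-adaptive codes of [4]. Their main result [1, Theorem 1] bounds the forward rate by an explicit functional of the classical code length, with error probability $2^{-\Omega(\sqrt n)}$.

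Most of their proof is spent on the probability that a given vector has zero accumulated syndrome. They estimate it by an asymptotic count of $0$–$1$ matrices, a decomposition into four families of types, and a constrained maximization. Five further lemmas then study the implicitly defined exponent. The present proof replaces this work by two observations.

- The probability can be compared with a parity probability for independent bits of any bias. Take the bias $p$ that is optimal for the smallest weight of interest. For any other weight, use the nearest bias in $[p,1-p]$. This gives a uniform bound directly, without studying the exponent as a function of the weight.
- Accumulation is described by a single cell-size function, monotone in the rate. Continuity and strict monotonicity of the exponent then follow from $1+v^2\le(1+v)^2<2(1+v^2)$ for $0\le v<1$.

Several ingredients come from earlier work. Parity probabilities and Chernoff-type estimates for LDPC weight distributions go back to Gallager [5]; see also [6]. The closest precedent for our formula for the exponent is [7, Theorem 3.6], where the exponent of a regular ensemble is written as the infimum of a divergence plus a parity term. Conditioning independent symbols on their type is a standard device, applied to LDPC codes in [8], for example. We also need the known fact that a bipartite configuration with bounded degrees is simple with probability bounded away from zero (see [9]). We prove it by a switching argument in the manner of [10]. The concluding union bound is that of [1], [2].

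Sections II and III fix notation and recall the scheme. Section IV states the theorem and its consequences, and Section V concludes. All proofs are in the appendices. The bit error results and belief propagation experiments of [1] are not considered.

# II. Preliminaries and Convention

We write $\log$ for the logarithm to base 2, $\mathrm H(\cdot)$ for binary entropy, and
$$D(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.$$
Matrix products are over $\mathbf{GF}(2)$, and $wt(\cdot)$ is Hamming weight. The block length $n\ge2$ is a power of two. The integer $\Delta$ divides $n$ and satisfies $\Delta=\Theta(\sqrt n)$.

Fix a normalized variable degree distribution $L(z)=\sum_iL_iz^{l_i}$ with smallest degree $l_1\ge2$ and largest degree $l_{\max}$. Put
$$\bar l=\sum_iL_il_i,\qquad N=n\bar l,\qquad r_1=\lfloor\bar l\rfloor,\qquad r_2=\lceil\bar l\rceil,\qquad R_1=1+r_1-\bar l .$$
The ensemble $\mathcal H_{n,L(z)}$ consists of the binary $n\times n$ matrices that have $nL_i$ columns of weight $l_i$, in nondecreasing order, and whose first $R_1n$ rows have weight $r_1$ and remaining rows weight $r_2$. We consider those $n$ for which it is nonempty, and draw $\mathbf H$ uniformly from it.

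Fix also $0<\epsilon<1/2$. For $x\in\{0,1\}^n$ let
$$B(x)=\{x':\ wt(x'-x)\le\epsilon n\ \text{ or }\ wt(x'-x)\ge(1-\epsilon)n\}.$$
The usual bound on Hamming balls gives $|B(x)|\le2^{n\mathrm H(\epsilon)+1}$.

Finally, let $\mathcal Y$ be a finite alphabet, and let $\mathcal C_n$ be any code that is a prefix code on $\{0,1\}^n$ for each $y\in\mathcal Y^n$. Denote its codeword lengths by $nh_n(x|y)$. By Kraft's inequality, for every real $t$,
$$|\{x:h_n(x|y)\le t\}|\le2^{nt}.\tag{2.1}$$

# III. Interactive Encoding and Decoding Based on Syndrome Accumulation

### A. Syndrome Accumulation

Let $\mathcal P_1$ be the partition of the row indices $\{1,\dots,n\}$ into one cell. Obtain $\mathcal P_{m+1}$ by cutting the leftmost of the largest cells of $\mathcal P_m$ into two equal intervals. Adding the rows of $\mathbf H$ within each cell of $\mathcal P_m$ gives an $m\times n$ matrix $\mathbf H^{(m)}$. Thus $\mathbf H^{(n)}=\mathbf H$, and one extra bit determines $\mathbf H^{(m+1)}x$ from $\mathbf H^{(m)}x$.

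For $R,s\in(0,1]$ define
$$c_R(s)=\text{the least power of two that is}\ \ge\frac{1+s}{2R},\qquad r(s)=\begin{cases}r_1,&s\le R_1,\\ r_2,&s>R_1,\end{cases}$$
and put $d_R(s)=r(s)c_R(s)$, an integer at least $r_1$. Clearly $c_R(s)$ is nonincreasing in $R$. With $c=2^{-\lceil\log R\rceil}$, it equals $c$ for $s\le2cR-1$ and $2c$ otherwise. Hence
$$\int_0^1\frac{ds}{c_R(s)}=R.\tag{3.1}$$

When $R=m/n$, the partition $\mathcal P_m$ consists of $2m-n/c$ cells of size $c$, covering the first $(2cR-1)n$ rows, followed by cells of size $2c$. So row $\lceil sn\rceil$ has weight $r(s)$ and lies in a cell of size $c_R(s)$.

### B. The Scheme

Let $\mathbf H'$ and $\mathbf H''$ have $n$ columns, and respectively $n\eta_n$ and $n\mathrm H(\epsilon)+\Delta$ rows. Their entries are fair bits, independent of each other and of $\mathbf H$. As in [1], the numbers of rows are treated as integers. Rounding them down would preserve our rate bounds and at most double our error bound. The parameter $\eta_n$ and the thresholds $\Gamma_b$ are specified in Section IV.

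The encoder holds $x$, the decoder holds $y$, and both know the matrices. Ties are broken lexicographically.

**Algorithm 1** (the scheme $\mathcal I_n$ of [1]).

1. In round $b=1,\dots,n/\Delta$, the encoder sends $\Delta$ bits, after which the decoder knows $\mathbf H^{(b\Delta)}x$. The decoder finds the sequence $\hat x$ with this syndrome that minimizes $h_n(\cdot|y)$. If $h_n(\hat x|y)\le\Gamma_b$, it replies 1 and both parties go to Step 3. Otherwise it replies 0.
2. If every reply was 0, the encoder sends $\mathbf H'x$. The decoder lets $\hat x$ minimize $h_n(\cdot|y)$ among the sequences with syndromes $\mathbf Hx$ and $\mathbf H'x$, and replies 1.
3. The encoder sends $\mathbf H''x$. If exactly one member of $B(\hat x)$ has this syndrome, the decoder outputs it. Otherwise decoding fails.

Let $r_f(x,y|\mathcal I_n)$ and $r_b(x,y|\mathcal I_n)$ be the numbers of forward and backward bits divided by $n$. Let $P_e(\mathcal I_n|x,y)$ be the probability, over the three matrices, that the decoder does not output $x$.

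# IV. Performance of SA-LDPC-IED

### A. Probability Bound and Specification of Parameters

Put $\theta=l_1\epsilon/\bar l\in(0,1/2)$. For $R\in(0,1]$ define
$$F_R(p)=\int_0^1\frac{\log\left(1+(1-2p)^{d_R(s)}\right)}{c_R(s)}\,ds$$
and
$$E(R)=R-\min_{0<p\le1/2}\left\{\bar l\,D(\theta\|p)+F_R(p)\right\}.\tag{4.1}$$
The minimum is attained, since the expression in braces is continuous and tends to infinity as $p\to0$. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *There is a constant $K$, depending only on $L(z)$, such that for $1\le m\le n$ and every $u$ with $\epsilon n\le wt(u)\le(1-\epsilon)n$,*
$$\Pr\{\mathbf H^{(m)}u=0\}\le Kn\,2^{-nE(m/n)}.$$

**Lemma 2.** *Let $\kappa=\log\left(1+(1-2\theta)^{r_1}\right)$.*

- **P1** *$E$ is continuous and strictly increasing on $(0,1]$.*
- **P2** *$(1-\kappa)R\le E(R)\le R$. In particular, $E(R)\to0$ as $R\to0$.*
- **P3** *$E(R)\ln2=-P(R,\bar l,l_1\epsilon)$, where $P$ is the function of [1, (4.1)–(4.2)].*

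Property P3 serves only to match our notation with that of [1]. By it, the parameters chosen in [1] are
$$\Gamma_b=E\!\left(\frac{b\Delta}n\right)-\delta_n-\frac\Delta n,\qquad \eta_n=1-E(1)+\delta_n'+\frac\Delta n,\tag{4.2}$$
where
$$\delta_n=\frac{3r_2}{\Delta}\log\frac N2+\frac1{2n}\log\frac N4,\qquad \delta_n'=\frac{3r_2}{n}\log\frac N2+\frac1{2n}\log\frac N4 .$$
Since $N\ge2n$, these satisfy
$$\frac{\log n}{n}\le\delta_n'\le\delta_n,\qquad\delta_n\to0.\tag{4.3}$$

### B. Performance for Individual Sequences

For $0\le h\le\Gamma_{n/\Delta}$, let $R^{(\Delta)}_{L(z)}(\epsilon,h)$ be the solution $R\in(0,1]$ of
$$E(R)=h+\delta_n+\frac\Delta n.\tag{4.4}$$
It exists and is unique by P1 and P2. For $h>\Gamma_{n/\Delta}$, put
$$R^{(\Delta)}_{L(z)}(\epsilon,h)=2-E(1)+\delta_n'.\tag{4.5}$$
By P3, these are exactly the definitions [1, (4.10)–(4.11)]. The following is therefore [1, Theorem 1]. Its proof is in Appendix C.

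**Theorem 1.** *Let $L(z)$ have minimum degree $l_1\ge2$, and let $0<\epsilon<1/2$. For every $(x,y)\in\{0,1\}^n\times\mathcal Y^n$,*
$$r_f(x,y|\mathcal I_n)\le R^{(\Delta)}_{L(z)}\big(\epsilon,h_n(x|y)\big)+\mathrm H(\epsilon)+\frac{2\Delta}n,\tag{4.6}$$
$$r_b(x,y|\mathcal I_n)=O(1/\sqrt n),\tag{4.7}$$
$$P_e(\mathcal I_n|x,y)\le2^{-\Delta+\log(n/\Delta+1)+O(1)}.\tag{4.8}$$
*The rate bounds hold for every realization of the matrices. The $O(1)$ term depends only on $L(z)$.*

The redundancy is bounded as follows, with $\mathrm I(\cdot)$ denoting an indicator. The proof is in Appendix D.

**Proposition 1.** *Under the assumptions of Theorem 1, for every $h\ge0$,*
$$R^{(\Delta)}_{L(z)}(\epsilon,h)\le h+\big(1+\mathrm I(h>\Gamma_{n/\Delta})\big)(\kappa+\delta_n)+\frac\Delta n,\qquad \kappa\le\frac{e^{-2\theta r_1}}{\ln2}.$$

Letting $n\to\infty$ gives [1, Proposition 1], with the first of its two exponential terms removed and without its lower restriction on $\epsilon$.

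**Remark 1.** The proofs use nothing about $\delta_n$ and $\delta_n'$ beyond (4.3). One may thus run the scheme with $\delta_n=\delta_n'=(\log n)/n$. The vanishing terms in Proposition 1 then improve from $O((\log n)/\sqrt n)$ to $O(1/\sqrt n)$.

### C. Performance for Stationary, Ergodic Sources

Let $(X,Y)$ be a stationary, ergodic pair on $\{0,1\}\times\mathcal Y$, independent of the matrices, with conditional entropy rate $\mathrm H(X|Y)$. As in [1], take the codes $\mathcal C_n$ to be universal (see, e.g., [11]), so that
$$h_n(X^n|Y^n)\to\mathrm H(X|Y)\quad\text{almost surely.}\tag{4.9}$$
The next result is also proved in Appendix D.

**Theorem 2.** *Assume (4.9). Let $L(z)$ have minimum degree $l_1\ge1$, and let $k\ge2$ be an integer. Run $\mathcal I_n$ with distribution $L(z^k)$ and $\epsilon=\epsilon_k=(\ln k)/(2k)$. Then (4.7) holds, the overall error probability obeys the bound (4.8), and almost surely $r_f=r_f(X^n,Y^n|\mathcal I_n)$ satisfies*
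$$\mathrm H(X|Y)\le\liminf_{n\to\infty}r_f\le\limsup_{n\to\infty}r_f\le\mathrm H(X|Y)+\mathrm H(\epsilon_k)+\frac{2k^{-l_1/2}}{\ln2}.$$

The gap tends to zero as $k\to\infty$, and is $O((\ln^2k)/k)$ when $l_1\ge2$. This is the double limit of [1, Theorem 2]. As in the proof given there, the inner limit is understood through its upper and lower limits. We do not claim convergence for fixed $k$.

# V. Conclusion

The Meng–Yang theorem has been derived, with its exact rate function, from a comparison with independent bits and an inequality for halving a cell. Since the exponent is expressed through a minimum, any trial bias bounds it. The choice $p=\theta$ already improves the original redundancy estimate.

## Appendix A

### Proof of Lemma 1

Give each column and each row as many sockets as its prescribed weight. Match the $N$ column sockets to the $N$ row sockets uniformly at random. Call the matching *simple* if no column is joined twice to the same row. Every matrix in $\mathcal H_{n,L(z)}$ arises from the same number of simple matchings, so conditioning on simplicity gives the law of $\mathbf H$.

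*Step 1: the conditioning costs a constant.* Write $l=l_{\max}$, which also bounds the row weights. We may assume $n\ge2l^3$, since smaller $n$ are covered by enlarging $K$. Let $S_i$ be the set of matchings in which none of the first $i$ columns is joined twice to a row.

Fix two sockets $a,a'$ of column $i$, and take a matching in $S_{i-1}$ that sends both to the same row. At least $N-l^2\ge n$ sockets $a''$ belong to columns not joined to that row. Exchanging the partners of $a'$ and $a''$ gives another matching in $S_{i-1}$, because the only affected column other than $i$ is joined to a row that is new to it. Given the resulting matching, there are at most $l$ ways to undo the exchange, since $a''$ now leads to the same row as $a$.

Thus at most a fraction $l/n$ of $S_{i-1}$ sends $a$ and $a'$ to the same row. Summing over pairs of sockets gives $|S_i|\ge(1-l^3/n)|S_{i-1}|$, and so
$$\Pr\{\text{simple}\}\ge(1-l^3/n)^n\ge4^{-l^3}.\tag{A.1}$$

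*Step 2: comparison with independent bits.* Mark the row sockets matched to columns in the support of $u$. The number $w$ of marks is fixed, and the marked set is a uniformly random $w$-subset. The support and its complement each contain at least $\epsilon n$ columns, so
$$\alpha:=w/N\in[\theta,1-\theta].$$
Let $A$ be the event that every cell of $\mathcal P_m$ carries an even number of marks. For a simple matching, this says that $\mathbf H^{(m)}u=0$.

Under $\Pr_q$, mark the row sockets independently with probability $q\in(0,1)$ instead, and let $W$ count the marks. Given $W=w$, the marked set is again uniform. Since $w$ is a mode of the binomial distribution with parameters $N$ and $\alpha$,
$$\Pr\nolimits_q\{W=w\}=2^{-ND(\alpha\|q)}\Pr\nolimits_\alpha\{W=w\}\ge\frac{2^{-ND(\alpha\|q)}}{N+1}.$$
Under $\Pr_q$ the cells are independent, and a cell $\Lambda$ with $d_\Lambda$ sockets is even with probability $(1+(1-2q)^{d_\Lambda})/2$. Therefore
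$$\Pr(A)\le\frac{\Pr_q(A)}{\Pr_q\{W=w\}}\le(N+1)\,2^{ND(\alpha\|q)-m}\prod_{\Lambda\in\mathcal P_m}\left(1+(1-2q)^{d_\Lambda}\right).\tag{A.2}$$

*Step 3: choice of the bias.* Let $p$ attain the minimum in (4.1) for $R=m/n$. Let $q$ be the point of $[p,1-p]$ nearest to $\alpha$. Then
$$|1-2q|\le1-2p\qquad\text{and}\qquad D(\alpha\|q)\le D(\theta\|p).\tag{A.3}$$
The first inequality is immediate, and so is the second when $q=\alpha$. If $\alpha<p$, then $q=p$ and $\theta\le\alpha<p$, and $D(\cdot\|p)$ decreases on $[0,p]$. If $\alpha>1-p$, the same reasoning applies to $D(\alpha\|q)=D(1-\alpha\|p)$.

By Section III-A, a cell whose rows have equal weights contributes exactly $\log(1+(1-2p)^{d_\Lambda})$ to $nF_R(p)$. At most one cell has rows of two different weights. Its factor in (A.2) is at most 2, and its contribution to $nF_R(p)$ is nonnegative. Hence (A.2) and (A.3) give
$$\Pr(A)\le2(N+1)\,2^{n[\bar lD(\theta\|p)+F_R(p)-R]}=2(N+1)\,2^{-nE(R)}.$$
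Dividing by the bound (A.1) proves the lemma. ∎

## Appendix B

### Properties of $E(R)$

*Proof of P1.* Fix $p\in(0,1/2]$ and $r\in\{r_1,r_2\}$, and let $f(c)=c^{-1}\log(1+(1-2p)^{rc})$. Take logarithms in
$$1+v^2\le(1+v)^2<2(1+v^2),\qquad v=(1-2p)^{rc}\in[0,1),$$
and divide by $2c$. This gives
$$0\le f(c)-f(2c)<\frac1c-\frac1{2c}.$$
By telescoping, $0\le f(c')-f(c)<1/c'-1/c$ for all powers of two $c'<c$.

If $R<R'$, then $c_{R'}\le c_R$, with strict inequality on a set of positive measure by (3.1). Integrating over $s$ yields
$$0\le F_{R'}(p)-F_R(p)<R'-R.$$
The minima in (4.1) are attained, so their difference obeys the same inequalities. Thus $0<E(R')-E(R)\le R'-R$. ∎

*Proof of P2.* The minimum in (4.1) is nonnegative. Taking $p=\theta$, and using $d_R\ge r_1$ and (3.1), shows that it is at most $\kappa R$. ∎

*Proof of P3.* In [1], $P(R,\bar l,l_1\epsilon)/\ln2$ is defined as the value of
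$$\Phi(\tau)=-\bar l\,\mathrm H(\theta)-\bar l\theta\log\tau+\int_0^1\log\frac{(1+\tau)^{d_R(s)}+(1-\tau)^{d_R(s)}}2\,\frac{ds}{c_R(s)}$$
at its stationary point $\tau>0$. The integral is written there as a sum of four terms. Indeed, with $c=2^{-\lceil\log R\rceil}$ and $\sigma=2cR-1$, the function $d_R$ takes the values $r_1c,\ 2r_1c,\ r_2c,\ 2r_2c$ on intervals whose masses under $ds/c_R(s)$ are
$$\frac{\min\{\sigma,R_1\}}c,\qquad\frac{(R_1-\sigma)^+}{2c},\qquad\frac{(\sigma-R_1)^+}c,\qquad\frac{1-\max\{\sigma,R_1\}}{2c}.$$
These are the coefficients $t^{(i)}/n$ in [1, (4.1)]. Equation (4.2) of [1] is $\Phi'(\tau)=0$, once the misprinted $r_1$ in its last denominator is read as $r_2$.

The polynomials under the logarithm have nonnegative coefficients and at least two terms. So $\Phi$ is strictly convex in $\log\tau$ and has at most one stationary point. Substituting $\tau=p/(1-p)$, and using (3.1) and $\int_0^1r(s)\,ds=\bar l$, we get
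$$\Phi(\tau)=\bar lD(\theta\|p)+F_R(p)-R.$$
The right side has positive derivative at $p=1/2$, because $\theta<1/2$ and $d_R\ge2$. Hence the minimizer in (4.1) is interior. It is therefore the stationary point, and the value of $\Phi$ there is $-E(R)$. ∎

## Appendix C

### Proof of Theorem 1

*Rates.* The decoder sends at most $n/\Delta+1$ bits, which proves (4.7).

Write $h=h_n(x|y)$ and $R=R^{(\Delta)}_{L(z)}(\epsilon,h)$. Suppose first that $h\le\Gamma_{n/\Delta}$, and put $b=\lceil nR/\Delta\rceil\le n/\Delta$. By P1 and (4.4), $\Gamma_b\ge h$. Since $x$ is a candidate in every round, the decoder replies 1 by round $b$. Step 1 thus uses at most $nR+\Delta$ forward bits.

If $h>\Gamma_{n/\Delta}$, Steps 1 and 2 use at most $n+n\eta_n=nR+\Delta$ forward bits, by (4.2) and (4.5). In both cases Step 3 adds $n\mathrm H(\epsilon)+\Delta$ bits, and (4.6) follows.

*Error probability.* Let $\hat x$ be the estimate on entering Step 3. If $\hat x\notin B(x)$, one of the following events occurs.

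- For some $b\le n/\Delta$, there is $x'\notin B(x)$ with $h_n(x'|y)\le\Gamma_b$ and $\mathbf H^{(b\Delta)}(x'-x)=0$. By (2.1), Lemma 1 and (4.3), the probability of this for each $b$ is at most
$$2^{n\Gamma_b}\cdot Kn2^{-nE(b\Delta/n)}=Kn2^{-n\delta_n-\Delta}\le K2^{-\Delta}.$$
- There is $x'\notin B(x)$ with $\mathbf H(x'-x)=0$ and $\mathbf H'(x'-x)=0$. By Lemma 1 and independence, the probability of this is at most
$$2^n\cdot Kn2^{-nE(1)}\cdot2^{-n\eta_n}=Kn2^{-n\delta_n'-\Delta}\le K2^{-\Delta}.$$

If $\hat x\in B(x)$, then $x\in B(\hat x)$. An error then requires another member of $B(\hat x)$ to have syndrome $\mathbf H''x$. Since $\mathbf H''$ is independent of $\hat x$, this has conditional probability at most
$$2^{n\mathrm H(\epsilon)+1}\cdot2^{-n\mathrm H(\epsilon)-\Delta}=2^{1-\Delta}.$$
Altogether $P_e(\mathcal I_n|x,y)\le\big(K(n/\Delta+1)+2\big)2^{-\Delta}$, which proves (4.8). ∎

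## Appendix D

### Redundancy and Asymptotic Optimality

*Proof of Proposition 1.* If $h\le\Gamma_{n/\Delta}$, then by P2 the solution of (4.4) satisfies
$$R\le E(R)+\kappa=h+\kappa+\delta_n+\Delta/n.$$
Otherwise $E(1)<h+\delta_n+\Delta/n$. Since $1-E(1)\le\kappa$,
$$2-E(1)+\delta_n'\le E(1)+2\kappa+\delta_n<h+2(\kappa+\delta_n)+\Delta/n.$$
Finally, $\kappa\ln2\le(1-2\theta)^{r_1}\le e^{-2\theta r_1}$. ∎

*Proof of Theorem 2.* The distribution $L(z^k)$ has minimum degree at least 2. Theorem 1, which is uniform in $(x,y)$, therefore gives the backward rate and error bounds.

For this distribution $\theta=l_1\epsilon_k/\bar l$, and the smaller row weight is $\lfloor k\bar l\rfloor\ge k\bar l/2$. Hence
$$\kappa\ln2\le e^{-l_1k\epsilon_k}=k^{-l_1/2}.$$
The upper bound on $r_f$ now follows from (4.6), Proposition 1 and (4.9).

The lower bound is the standard sample converse (compare [2], [12]). Put $h^*=\mathrm H(X|Y)$ and fix $\gamma>0$. Given $Y^n$ and the matrices, the forward bits determine the output. So at most $2^{n(h^*-2\gamma)+1}$ source sequences are decoded correctly with $r_f\le h^*-2\gamma$. The probability that $X^n$ is one of them and also satisfies
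$$\Pr(X^n|Y^n)\le2^{-n(h^*-\gamma)}\tag{D.1}$$
is at most $2^{1-n\gamma}$.

This bound and the error probability are both summable over the block lengths. By the Shannon–McMillan–Breiman theorem for $(X,Y)$ and for $Y$, we have $-\frac1n\log\Pr(X^n|Y^n)\to h^*$ almost surely, so (D.1) holds for all large $n$. The Borel–Cantelli lemma now gives $\liminf_nr_f\ge h^*-2\gamma$ almost surely. Letting $\gamma\to0$ along a sequence finishes the proof. ∎
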